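# A Short Proof of the Convergence of NEXT

Claude

*Autonomous unpublished manuscript*

**Abstract.** NEXT is the distributed algorithm of Di Lorenzo and Scutari for minimizing a sum of smooth nonconvex functions plus a convex regularizer over a time-varying directed network. We give a short, self-contained proof of its convergence theorem, covering constraints, general surrogates and inexact local solutions. One estimate bounds all network errors by the agents' steps, and one summed descent inequality bounds the steps. A stopping time then shows that every late iterate is close to a nearly stationary one. The argument needs no regularity theory for the best-response map, no auxiliary run of the algorithm, and no Lyapunov function with weighted network errors.

**Index Terms.** Distributed optimization, gradient tracking, nonconvex optimization, successive convex approximation, time-varying digraphs.

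## I. Introduction

Suppose that $I$ agents wish to solve

$$
\min_{x\in\mathcal K}\ U(x)\triangleq F(x)+G(x),\qquad F\triangleq\sum_{i=1}^I f_i, \tag{1}
$$

where $\mathcal K\subseteq\mathbb R^m$ and $G$ are convex, and the smooth, possibly nonconvex cost $f_i$ is known only to agent $i$. Messages travel along the edges of a digraph that changes with time. In the NEXT algorithm of Di Lorenzo and Scutari [1], each agent minimizes a convex model of (1), built from a running estimate of $\nabla F$, and then averages with its neighbors. The main theorem of [1] says that the agents reach consensus and that their average is bounded and has only stationary limit points. The purpose of this paper is to prove that theorem simply.

**Related works:** Earlier proofs for this family of algorithms follow two main routes.

The first uses bounded gradients to show that the network errors are summable perturbations of a descent method. The proof in [1] does so by comparing the agents' updates with an auxiliary recursion, and that recursion with an ideal best-response map. Kao and Subramanian [2] extend this proof. Notarnicola et al. [3] analyze a block-wise variant under a bound on each $\nabla f_i$.

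The second route is that of Scutari and Sun [4] for SONATA, an extension of NEXT to column-stochastic weights. It removes the gradient bounds by combining the objective with the consensus and tracking errors, over a window of iterations, in a Lyapunov function.

More direct analyses exist in narrower settings. Proximal-gradient updates with a constant step-size are treated in [5], [6]. For smooth convex problems, Alghunaim [7] recently replaced the windows by a time-varying norm. These results do not cover the theorem of [1].

**Contribution:** We prove the exact and inexact theorems of [1] together, using only textbook calculus and convexity. Two choices make the proof short.

1. The network errors are compared with the steps before either is known to be bounded. The size of the constant in this comparison is irrelevant, because the vanishing step-size absorbs it. No weights have to be tuned.
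2. We never prove that the search directions tend to zero. It suffices that they become small after a short trip from any late iterate, and this follows from a stopping time.

The ingredients have precedents. Finite-horizon gain estimates for gradient tracking appear in [8], and accumulated error bounds in [5]. The positivity argument for products of weight matrices is classical [9], [10]. Evaluating $F$ at the average and $G$ at the local copies follows [3]. The stopping time adapts Thomas's argument for trust-region methods (see [11, Sec. 6.4]), with a square-root threshold as in Ekeland's principle [12]. Our contribution is the proof assembled from them.

Sections II and III state the exact and inexact theorems. Section IV compares the proof with earlier ones, and Section V concludes. The Appendix contains the complete proof.

## II. In-Network Optimization by NEXT

The setting is that of [1].

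**Assumption A (On Problem (1)):**

- **(A1)** $\mathcal K$ is nonempty, closed and convex.
- **(A2)** The $f_i$ are continuously differentiable on a neighborhood of $\mathcal K$.
- **(A3)** The gradients $\nabla f_i$ are $L$-Lipschitz on $\mathcal K$.
- **(A4)** $\|\nabla F\|\le L_F$ on $\mathcal K$.
- **(A5)** $G$ is convex and finite on a neighborhood of $\mathcal K$, and its subgradients at points of $\mathcal K$ have norm at most $L_G$.
- **(A6)** $U(x)\to\infty$ as $\|x\|\to\infty$ in $\mathcal K$.

At time $n$ the network has edge set $\mathcal E[n]$ and weight matrix $W[n]=(w_{ij}[n])$. For a fixed $\vartheta\in(0,1)$, we have $w_{ij}[n]\in[\vartheta,1]$ if $j=i$ or $(j,i)\in\mathcal E[n]$, and $w_{ij}[n]=0$ otherwise.

**Assumption B (On the network):**

- **(B1)** For some integer $B\ge1$, the edges present during each block of times $\{kB,\dots,(k+1)B-1\}$, $k\ge0$, form a strongly connected graph.
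- **(B2)** Each $W[n]$ is doubly stochastic.

**Definition 1.** We call $x^*\in\mathcal K$ *stationary* if some $\xi\in\partial G(x^*)$ satisfies $(\nabla F(x^*)+\xi)^T(s-x^*)\ge0$ for all $s\in\mathcal K$.

### A. The NEXT algorithm

Agent $i$ uses a differentiable surrogate $\tilde f_i(\cdot\,;x)$ of $f_i$. We write $\nabla\tilde f_i$ for its gradient in the first argument. There are constants $\tau>0$ and $\tilde L$ such that, for all $i$ and all $x\in\mathcal K$:

- **(F1)** $\tilde f_i(\cdot\,;x)$ is $\tau$-strongly convex on $\mathcal K$.
- **(F2)** $\nabla\tilde f_i(x;x)=\nabla f_i(x)$.
- **(F3)** $\nabla\tilde f_i(x;\cdot)$ is $\tilde L$-Lipschitz on $\mathcal K$.

Put $g_i[n]\triangleq\nabla f_i(x_i[n])$. The algorithm starts from $x_i[0]\in\mathcal K$ and $y_i[0]=g_i[0]$, and repeats two steps.

**Step 1 (local optimization):**

$$
\tilde x_i[n]=\arg\min_{s\in\mathcal K}\Big\{\tilde f_i(s;x_i[n])+\big(Iy_i[n]-g_i[n]\big)^T(s-x_i[n])+G(s)\Big\}, \tag{2}
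$$

$$
z_i[n]=x_i[n]+\alpha[n]\big(\tilde x_i[n]-x_i[n]\big). \tag{3}
$$

**Step 2 (averaging and tracking):**

$$
x_i[n+1]=\sum_jw_{ij}[n]z_j[n],\qquad
y_i[n+1]=\sum_jw_{ij}[n]y_j[n]+g_i[n+1]-g_i[n]. \tag{4}
$$

### B. Convergence

Let $\bar x[n]\triangleq\frac1I\sum_ix_i[n]$.

**Theorem 2.** *Assume A, B and F1–F3, and let*

$$
\alpha[n]\in(0,1],\qquad \alpha[n]\to0,\qquad \sum_n\alpha[n]=\infty. \tag{5}
$$

*Then the iterates (2)–(4) have the following properties.*

*(a) [convergence] The sequence $\{\bar x[n]\}$ is bounded, and each of its limit points is stationary.*

*(b) [consensus] $\|x_i[n]-\bar x[n]\|\to0$ for every $i$.*

The proof is in the Appendix. This statement contains [1, Theorem 3], which assumes $\sum_n\alpha[n]^2<\infty$ in place of $\alpha[n]\to0$.

## III. Inexact NEXT

In the inexact algorithm, agent $i$ finds any $x_i^{\rm inx}[n]\in\mathcal K$ within distance $\varepsilon_i[n]$ of $\tilde x_i[n]$, and replaces (3) by

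$$
z_i[n]=x_i[n]+\alpha[n]\big(x_i^{\rm inx}[n]-x_i[n]\big). \tag{6}
$$

**Theorem 3.** *Under the hypotheses of Theorem 2, suppose that $\sum_n\alpha[n]\varepsilon_i[n]<\infty$ for every $i$. Then (a) and (b) hold for the inexact algorithm.*

This contains [1, Theorem 4], and Theorem 2 is the case $\varepsilon_i[n]=0$.

## IV. Comparison with Earlier Proofs

The table shows what becomes of each part of the original argument.

| In [1] | Here |
|---|---|
| Four properties of the best-response map (Proposition 5) | The optimality condition of (2) |
| Auxiliary iterates and trackers driven by $\bar x[n]$ | Not needed |
| Decay of matrix products and three convolution limits (Lemmas 6, 7) | Lemma 4 |
| Eight boundedness, limit and summability claims (Proposition 9) | Proposition 5, which applies Lemma 4 twice |
| Convergence of almost monotone sequences (Lemma 8) | A telescoping sum |
| Passage from $\liminf$ to $\lim$, referred to earlier papers | The stopping-time bound (14) |

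Compared with [4], which treats more general weights, the main saving is that no Lyapunov function has to be built from the network errors. Communication windows appear only inside Lemma 4. The descent inequality concerns a single iteration and has no free parameters.

The proof also avoids two bounds that [1] uses but that do not follow from its hypotheses as stated.

- *Boundedness of each $\nabla f_i$.* Assumption A allows $f_1(x)=x^2=-f_2(x)$ and $G(x)=|x|$ on $\mathcal K=\mathbb R$.
- *Boundedness of $\varepsilon_i[n]$.* With $\alpha[n]=1/(n+1)$, one may take $\varepsilon_i[2^k]=k$ and $\varepsilon_i[n]=0$ otherwise.

## V. Conclusions

Convergence of NEXT follows from three facts. The network errors are at most a constant times the steps in $\ell^2$, up to an additive constant. The decrease of the objective eventually outweighs any constant multiple of the squared steps. Finally, a late iterate can travel only a short distance before its search direction becomes small.

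## Appendix

### A. Notation and preliminary results

We use two textbook facts, besides the continuity and subdifferentiability of finite convex functions.

- *Descent lemma.* If $\nabla\phi$ is $\Lambda$-Lipschitz on $\mathcal K$, then $\phi(s)\le\phi(x)+\nabla\phi(x)^T(s-x)+\frac\Lambda2\|s-x\|^2$ for $x,s\in\mathcal K$.
- *Minimum principle.* If $\phi$ is differentiable and convex on $\mathcal K$ and $x$ minimizes $\phi+G$ on $\mathcal K$, then some $\xi\in\partial G(x)$ satisfies $(\nabla\phi(x)+\xi)^T(s-x)\ge0$ for all $s\in\mathcal K$.

**Stacked vectors:** A bold letter $\mathbf u=(u_1,\dots,u_I)$ collects one vector per agent, with $\|\mathbf u\|^2=\sum_i\|u_i\|^2$. Its average is $\bar u$, and $\mathbf u_\perp\triangleq(u_i-\bar u)_i$. Thus $\|\mathbf u\|^2=I\|\bar u\|^2+\|\mathbf u_\perp\|^2$.

A doubly stochastic $W$ acts by $(W\mathbf u)_i=\sum_jw_{ij}u_j$. It preserves averages and commutes with $\perp$. By Jensen's inequality,

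$$
\sum_i\phi\big((W\mathbf u)_i\big)\le\sum_i\phi(u_i)\quad\text{for convex }\phi. \tag{7}
$$

In particular, $\|W\mathbf u\|\le\|\mathbf u\|$.

**Comparing sequences:** Let $\|\mathbf a\|_N\triangleq\big(\sum_{n=0}^N\|\mathbf a[n]\|^2\big)^{1/2}$. We write

$$
\mathbf a\preceq\mathbf b\quad\text{if}\quad \|\mathbf a\|_N\le c\,(1+\|\mathbf b\|_N)\ \text{ for all }N,
$$

with $c$ independent of $N$. This relation is transitive.

**Lemma 4.** *Under Assumption B, if $\mathbf u[n+1]=W[n]\mathbf u[n]+\mathbf p[n]$ for all $n$, then $\mathbf u_\perp\preceq\mathbf p$.*

**Proof.** Let $M=IB$, $\eta=\vartheta^M$ and $P=W[n+M-1]\cdots W[n]$. Follow the support of column $j$, starting from $\{j\}$, as the factors are applied. It never shrinks, because the diagonals are positive. Until it contains every agent, it grows during each block of B1, because some edge leaves it. Any $M$ consecutive times contain $I-1$ full blocks. So every entry of $P$ is positive, and hence at least $\eta$.

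It follows that $P=\frac\eta I\mathbf 1\mathbf 1^T+(1-\eta)Q$ with $Q$ doubly stochastic. The first term annihilates $\mathbf u_\perp[n]$, so

$$
\|\mathbf u_\perp[n+M]\|\le(1-\eta)\|\mathbf u_\perp[n]\|+\sum_{k=0}^{M-1}\|\mathbf p[n+k]\|.
$$

The triangle inequality in $\ell^2$, over $0\le n\le N-M$, gives

$$
\|\mathbf u_\perp\|_N\le\|\mathbf u_\perp\|_{M-1}+(1-\eta)\|\mathbf u_\perp\|_N+M\|\mathbf p\|_N.
$$

Move the middle term to the left and divide by $\eta$. ∎

### B. Consensus and tracking errors

Consider the inexact algorithm. An omitted time index means $n$. By convexity, $x_i$, $z_i$ and $\bar x$ stay in $\mathcal K$. Define the direction, the step, the tracking error and the solution error by

$$
d_i\triangleq\tilde x_i-x_i,\qquad v_i\triangleq z_i-x_i,\qquad e_i\triangleq Iy_i-\nabla F(\bar x),\qquad \delta\triangleq\alpha\sum_i\varepsilon_i.
$$

Then $\sum_n\delta[n]<\infty$. From (4), (6) and $\mathbf y[0]=\mathbf g[0]$,

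$$
\bar x[n+1]=\bar x+\bar v,\qquad \bar y=\bar g,\qquad \|\bar v\|\le\|\mathbf v\|\le\alpha\|\mathbf d\|+\delta. \tag{8}
$$

**Proposition 5.** *Each of $\mathbf v$, $\mathbf x_\perp$ and $\mathbf e$ is $\preceq\alpha\mathbf d$.*

**Proof.** A summable sequence is square-summable, so (8) gives $\mathbf v\preceq\alpha\mathbf d$. Since $\mathbf x[n+1]=W\mathbf x+W\mathbf v$, Lemma 4 gives $\mathbf x_\perp\preceq\mathbf v$. By A3,

$$
\|\mathbf g[n+1]-\mathbf g\|\le L\|\mathbf x[n+1]-\mathbf x\|=L\|W\mathbf x_\perp-\mathbf x_\perp+W\mathbf v\|\le L\big(2\|\mathbf x_\perp\|+\|\mathbf v\|\big).
$$

Hence Lemma 4, applied to $\mathbf y$, gives $\mathbf y_\perp\preceq\mathbf v$. Finally, since $\bar y=\bar g$,

$$
\|e_i\|=\Big\|I(y_i-\bar y)+\sum_j\big(\nabla f_j(x_j)-\nabla f_j(\bar x)\big)\Big\|\le I\|\mathbf y_\perp\|+IL\|\mathbf x_\perp\|,
$$

so $\mathbf e\preceq\mathbf v$. ∎

### C. Proof of Theorems 2 and 3

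Let $q_i\triangleq\nabla\tilde f_i(\tilde x_i;x_i)-\nabla f_i(x_i)$. The minimum principle for (2) provides $\xi_i\in\partial G(\tilde x_i)$ such that

$$
\big(\nabla F(\bar x)+\xi_i+e_i+q_i\big)^T(s-\tilde x_i)\ge0\quad\text{for all }s\in\mathcal K. \tag{9}
$$

Moreover,

$$
q_i^Td_i\ge\tau\|d_i\|^2,\qquad \|q_i\|\le(\tilde L+L)\|d_i\|. \tag{10}
$$

The first bound follows from F1 and F2. For the second, add and subtract $\nabla\tilde f_i(\tilde x_i;\tilde x_i)=\nabla f_i(\tilde x_i)$, and use F3 and A3.

**Step 1 (boundedness and consensus):** Fix $n$ and put $h(s)\triangleq\nabla F(\bar x)^Ts+G(s)$. This function is convex, and by A4–A5 it is Lipschitz on $\mathcal K$ with constant $L_h\triangleq L_F+L_G$. The subgradient inequality, (9) at $s=x_i$, and (10) give

$$
h(\tilde x_i)-h(x_i)\le(\nabla F(\bar x)+\xi_i)^Td_i\le-\tau\|d_i\|^2+\|e_i\|\|d_i\|.
$$

By (6) and convexity, it follows that

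$$
h(z_i)-h(x_i)\le\alpha\big(h(x_i^{\rm inx})-h(x_i)\big)\le\alpha\big(-\tau\|d_i\|^2+\|e_i\|\|d_i\|+L_h\varepsilon_i\big). \tag{11}
$$

Let $V\triangleq IF(\bar x)+\sum_iG(x_i)$, so that $V\ge IU(\bar x)$ by Jensen's inequality. Apply the descent lemma to $F$, with $\Lambda=IL$, and apply (7) to $G$. With $I\|\bar v\|^2\le\|\mathbf v\|^2$ and (11), we obtain

$$
\begin{aligned}
V[n+1]-V[n]&\le\sum_i\big(h(z_i)-h(x_i)\big)+\tfrac{IL}2\|\mathbf v\|^2\\
&\le-\tau\alpha\|\mathbf d\|^2+\|\mathbf e\|\,\|\alpha\mathbf d\|+\tfrac{IL}2\|\mathbf v\|^2+L_h\delta .
\end{aligned}
$$

Sum over $0\le n\le N$. By Cauchy–Schwarz and Proposition 5, the two middle terms contribute at most a constant times $1+\|\alpha\mathbf d\|_N^2$. The last term is summable. Hence, for some $C$ independent of $N$,

$$
IU(\bar x[N+1])+\sum_{n=0}^N\big(\tau-C\alpha[n]\big)\,\alpha[n]\|\mathbf d[n]\|^2\le C. \tag{12}
$$

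By (5), $\tau-C\alpha[n]\ge\tau/2$ for all but finitely many $n$. Also, $U$ is bounded below on $\mathcal K$, being continuous and coercive. So (12) yields

$$
\sup_nU(\bar x[n])<\infty,\qquad \sum_n\alpha[n]\|\mathbf d[n]\|^2<\infty. \tag{13}
$$

The first bound and A6 show that $\{\bar x[n]\}$ is bounded. The second shows that $\alpha\mathbf d$ is square-summable, since $\alpha\le1$. By Proposition 5, $\mathbf x_\perp$ and $\mathbf e$ are square-summable too, and therefore tend to zero. This proves (b).

**Step 2 (stationarity):** Define

$$
r[n]\triangleq\Big(\sum_{k\ge n}\alpha[k]\|\mathbf d[k]\|^2\Big)^{1/2},\qquad t(n)\triangleq\min\{k\ge n:\ \|\mathbf d[k]\|\le r[n]\}.
$$

By (13), $r[n]\to0$. The index $t(n)$ exists: it equals $n$ if $r[n]=0$, and otherwise it is finite by (13) and $\sum_k\alpha[k]=\infty$.

For $n\le k<t(n)$ we have $\|\mathbf d[k]\|\le\|\mathbf d[k]\|^2/r[n]$. So (8) gives

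$$
\|\bar x[t(n)]-\bar x[n]\|\le\sum_{k=n}^{t(n)-1}\big(\alpha[k]\|\mathbf d[k]\|+\delta[k]\big)\le r[n]+\sum_{k\ge n}\delta[k]\ \longrightarrow\ 0. \tag{14}
$$

Now let $\bar x[n_l]\to x^*\in\mathcal K$. Along the times $t(n_l)\to\infty$ we have $\mathbf d\to0$ by construction, and $\bar x\to x^*$ by (14). By Step 1 and (10), it follows that $\tilde x_1\to x^*$, $e_1\to0$ and $q_1\to0$ along these times.

By A5, $\xi_1$ converges to some $\xi$ along a further subsequence. Passing to the limit in the subgradient inequality shows that $\xi\in\partial G(x^*)$. The limit of (9), with $i=1$, is

$$
(\nabla F(x^*)+\xi)^T(s-x^*)\ge0\quad\text{for all }s\in\mathcal K.
$$

Thus $x^*$ is stationary, which proves (a). ∎
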